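\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hP}{\widehat{P}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Br}{Br}

\title{\bf One Dataset for Every Time Preference: Minimax-Optimal Learning for Precommitted Agents under Arbitrary Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human time preferences are not exponential, and they vary from person to person. We determine, up to logarithmic factors, how much data reinforcement learning (RL) needs for a precommitted agent with an arbitrary nonincreasing summable discount function $d$. With $n$ sampled transitions per state-action pair, the minimax loss is $\sum_t d(t)\min\{1,\sqrt{t/n}\}$. We attain this loss in two ways: (i) a single dataset, collected without knowledge of $d$, attains it for all discount functions simultaneously; and (ii) for any given $d$, a model-free algorithm attains it while storing only $O(\log n)$ Q-tables. For hyperbolic discounting $(1+\kappa t)^{-p}$, the sample complexity changes from $\varepsilon^{-2}$ to $\varepsilon^{-1/(p-1)}$ as $p$ falls below $3/2$.
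\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) ranks reward sequences by a discounted sum
\[
G=\sum_{t\ge0}d(t)\,r_t .
\]
Most of the theory takes $d(t)=\gamma^t$. People are better described by hyperbolic functions $d(t)=(1+\kappa t)^{-p}$ \cite{lp}. Quasi-Hyperbolic (QH) discounting \cite{pp,laibson}, where $d(0)=1$ and $d(t)=\sigma\gamma^t$ afterwards, is the usual tractable substitute.

Non-exponential preferences are time-inconsistent, and agents may respond in three ways \cite{strotz}. \emph{Naive} agents replan at every step. \emph{Sophisticated} agents play an equilibrium against their later selves \cite{emrt}. \emph{Precommitted} agents, our subject, choose a plan at time zero and keep to it.

Eshwar \cite{eshwar} showed that a precommitted QH agent needs only two decision rules, and gave a model-free algorithm that finds them in the limit. Both results rely on QH discounting being exponential after one step. For a general $d$, the optimal action can keep changing with time, and there is no stationary Bellman equation on the states. Moreover, whoever collects the data may not know the preferences of the agents who will use it. We ask how many samples a given discount function requires, whether the same samples can serve all discount functions, and whether a model must be stored.

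Algorithms for general discounting appear in \cite{fedus,schultheis,moghimi}, but we know of no minimax rates for it. For exponential discounting with a generative model, the rate $SA(1-\gamma)^{-3}\varepsilon^{-2}$ was established in \cite{amk,aky,li}, and its logarithmic factor was recently sharpened \cite{zc1}. Model-free methods reach this rate for small $\varepsilon$ \cite{sidford,jksw}, and optimal ones now exist for the average reward \cite{zc2}. Finite horizons are treated in \cite{sidford,li}. One can truncate $d$ and use the time-inhomogeneous bound of \cite{li}. This takes fresh samples for each stage and loses powers of the horizon, which for hyperbolic $d$ is itself a power of $1/\varepsilon$.

A related line of work seeks guarantees for many reward functions at once. There the cost grows with the family, up to an extra factor $S$ \cite{rewardfree,wang}. We show that the infinite-dimensional family of all discount functions costs only logarithmic factors.

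\medskip\noindent\textbf{Contributions:} Our results are expressed through
\begin{equation}\label{eq:psi}
\Psi_d(n)=\sum_{t\ge1}d(t)\min\Big\{1,\sqrt{t/n}\Big\}.
\end{equation}
\begin{enumerate}
\item From one dataset with $n$ samples per state-action pair, we obtain with high probability an $\tilde O(\Psi_d(n))$-optimal policy for \emph{every} $d$ simultaneously (Theorem~\ref{th:all}). Each policy uses at most $4\sqrt n$ decision rules, switched by a random clock that does not depend on $d$.
\item For \emph{each} $d$, no algorithm does better by more than logarithmic factors, even if it knows $d$ and samples adaptively (Theorem~\ref{th:lower}).
\item For each given $d$, a model-free algorithm attains the same rate with $O(SA\log n)$ working memory (Theorem~\ref{th:free}).
\end{enumerate}
We have not optimized the logarithmic factors. For a single exponential $d$ they are worse than those of \cite{zc1}.

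\medskip\noindent\textbf{Organization:} Section~\ref{sec:setup} gives the setup and the random clock. Section~\ref{sec:eval} proves a policy evaluation bound that is uniform in $d$. Section~\ref{sec:control} contains the three results on optimal control. Section~\ref{sec:examples} specializes them, and Section~\ref{sec:conclusion} concludes.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Setup}
Consider a Markov Decision Process (MDP) with $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$ and an unknown kernel $P$. A query at $(s,a)$ returns an independent sample from $P(\cdot|s,a)$. We write $PF(s,a)=\sum_{s'}P(s'|s,a)F(s')$.

A \emph{discount function} is a summable sequence $d(0)\ge d(1)\ge\dots\ge0$. Its tail is $\tau(t)=\sum_{u\ge t}d(u)$. Define
\[
V^*_t(s)=\sup_\pi\E^\pi\Big[\sum_{u\ge0}d(t+u)\,r(s_u,a_u)\,\Big|\,s_0=s\Big],
\]
where $\pi$ ranges over randomized history-dependent policies. A policy is \emph{$\varepsilon$-optimal} if its expected return from every $s$ is at least $V_0^*(s)-\varepsilon$. Comparing returns along each trajectory gives
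\begin{equation}\label{eq:lip}
0\le V_t^*\le\tau(t),\qquad 0\le V_t^*-V^*_{t+1}\le d(t).
\end{equation}

Throughout, $n\ge2$ is a power of two, $L=\log_2(2n)$, $\delta\in(0,1)$ and $\Psi=\Psi_d(n)$. The letter $C$ denotes absolute constants that may change between occurrences. For a random variable $Z$, we write $\|Z\|_2=(\E Z^2)^{1/2}$, and $\sd$ is the standard deviation. Grouping the terms of \eqref{eq:psi} dyadically gives
\begin{equation}\label{eq:tail}
\frac{\Psi}{\sqrt2\,L}\le\max_{1\le t\le n}\tau(t)\sqrt{t/n}\le\Psi .
\end{equation}
Also $\Psi_d(n)\le\sqrt k\,\Psi_d(kn)$ for $k\ge1$. Hence logarithmic factors in $n$ change $\Psi$ only by logarithmic factors.

\subsection{Clocked Representation}
We replace calendar time by a clock that ticks rarely and at random. This device is the maturity randomization of Carr \cite{carr}, a probabilistic form of the Crandall--Liggett scheme \cite{cl}.

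For $H\in\{1,2,4,\dots,n/2\}$, call $[H,2H)$ \emph{epoch $H$}. Given $K\in\{1,2,4,\dots,n\}\cup\{\infty\}$, partition $\{0,\dots,n-1\}$ into \emph{phases}. The set $\{0\}$ is one phase, and epoch $H$ is cut into intervals of length
\[
\max\{1,\;H/K,\;H^2/n\}.
\]
The \emph{clock} $\cC_K$ is a Markov chain $(I_u)$ on these phases, run independently of the MDP. After each step, it moves from phase $I$ to the next phase with probability $1/|I|$. On leaving the last phase it stops forever. For finite $K$ there are at most $KL$ phases. The clock $\cC=\cC_\infty$ has $1+\sum_H\min\{H,n/H\}\le4\sqrt n$ phases.

Put $d_I=\min_{t\in I}d(t)$, and give the stopped clock weight zero. The \emph{clocked MDP} has states $(I,s)$ and return $\sum_u d_{I_u}r(s_u,a_u)$. Its expected duration is at most $n$ under every policy. By the theory of stochastic shortest paths \cite{bt}, its optimal value $U^K$ is the unique solution of
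\begin{equation}\label{eq:bellman}
U^K(I,s)=\max_a\Big\{d_I\,r(s,a)+\E\big[PU^K(I',\cdot)(s,a)\big]\Big\}
\end{equation}
that vanishes once the clock stops. Here $I'$ is the clock state one step after $I$. The maximizing actions form an optimal policy. Equation \eqref{eq:bellman} can be solved backwards, with one exponentially discounted problem per phase.

Write $U=U^\infty$. A \emph{clocked policy} assigns a deterministic decision rule to each phase of $\cC$. The agent executes it by simulating the clock, and keeps the last rule once the clock stops.

\begin{lemma}\label{lem:clock}
Let $d$ vanish on $[n,\infty)$. Start $\cC_K$ in the phase containing $c\in[0,n)$, and let $\Delta=\sum_{u\ge0}|d_{I_u}-d(c+u)|$.
\begin{enumerate}
\item[(a)] If $K=\infty$, then $\|\Delta\|_2\le3\Psi$. If $c\ge1$, then $\|\Delta\|_2\le3\Psi\big(1+\sqrt{n/(cK)}\big)$.
\item[(b)] For every kernel and every $u$, $\;\|U^K(I_u,\cdot)-V^*_{c+u}\|_\infty\le\E[\Delta\mid I_0,\dots,I_u]$.
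\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $N_t$ be the number of steps spent in phases contained in $[0,t]$, and put $\omega_t=d(t)-d(t+1)\ge0$. Then
\[
d_{I_u}=\sum_{t=c}^{n-1}\omega_t\mathbf 1\{u<N_t\},\qquad
d(c+u)=\sum_{t=c}^{n-1}\omega_t\mathbf 1\{u<t+1-c\}.
\]
Thus $\Delta\le\sum_{t=c}^{n-1}\omega_t|N_t-(t+1-c)|$. Let $h$ be the length of the phase containing $t$. Phase lengths are nondecreasing, and the stay in $I$ has mean $|I|$ and variance $|I|(|I|-1)$. So $|\E N_t-(t+1-c)|\le h-1$ and $\Var N_t\le(t+1)(h-1)$. Since $h\le\max\{1,t\}$ and $h-1\le t/K+t^2/n$,
\[
\|N_t-(t+1-c)\|_2\le\sqrt{2t(h-1)}\le2t\big(K^{-1/2}+\sqrt{t/n}\big).
\]
For $t\ge c\ge1$ we have $K^{-1/2}\le\sqrt{n/(cK)}\sqrt{t/n}$. Summation by parts gives $\sum_t\omega_tt^{3/2}\le\frac32\sum_td(t)\sqrt t$. Minkowski's inequality now yields (a).

(b) A policy for the original problem can be used in the clocked one by ignoring the clock. The converse holds by simulating the clock. Along any trajectory, the two returns from step $u$ onward differ by at most $\Delta$.
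\end{proof}

\begin{theorem}\label{th:clock}
Let $d$ be any discount function and $\varepsilon\ge0$. If a clocked policy has clocked value at least $U(\{0\},s)-\varepsilon$ at every $s$, then it is $(\varepsilon+7\Psi)$-optimal for $d$.
\end{theorem}

\begin{proof}
Setting $d$ to zero on $[n,\infty)$ lowers every return by at most $\tau(n)\le\Psi$ and does not increase $\Psi$. After this change, Lemma~\ref{lem:clock} with $c=0$ gives $U(\{0\},\cdot)\ge V_0^*-3\Psi$. The true and clocked values of a clocked policy differ by at most $\E\Delta\le3\Psi$.
\end{proof}

\section{Policy Evaluation}\label{sec:eval}

Draw $n$ samples at each pair $(s,a)$, and let $\hP$ be the empirical kernel. Let $\pi_d^*$ and $\hat\pi_d$ be clocked policies obtained from \eqref{eq:bellman}, with $K=\infty$, under $P$ and $\hP$ respectively. Let $J_P^\pi(s)$ denote the clocked value of $\pi$ from $(\{0\},s)$ under $P$. Put $\Lambda=L^2+\ln(SA/\delta)$.

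\begin{theorem}[Uniform Evaluation]\label{th:eval}
With probability at least $1-\delta$, for every discount function $d$ and both $\pi\in\{\pi_d^*,\hat\pi_d\}$,
\[
\|J_P^\pi-J_{\hP}^\pi\|_\infty\le CL^3\Lambda\,\Psi_d(n).
\]
\end{theorem}

The proof is a chaining argument \cite{dudley} over the resolution $K$ of the clock. The value $U^K$ depends on $d$, and on the samples at any one pair, through only $O(KL)$ numbers. Concentration at level $K$ therefore costs a factor of about $\sqrt K$. We recover this factor by showing that the total variance of $U^K-U^{K/2}$ along a trajectory decays like $1/K$. The first step extends the absorbing-state construction of \cite{aky}. The second is in the spirit of the total variance bound of \cite{amk}.

Only $d(0),\dots,d(n-1)$ enter the clocked MDPs, and the claim is homogeneous in $d$. It is trivial if $d(1)=0$. In this section we therefore take $d$ to be \emph{normalized}: it vanishes on $[n,\infty)$ and has $\Psi=1$. We also add a level $K=1/2$, whose clock is always stopped, so that $U^{1/2}=0$.

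\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following holds for all normalized $d$, all $(s,a)$, and all $K\in\{1,2,4,\dots,n\}$. Let
\[
F=U^K(I,\cdot)-U^{K/2}(I',\cdot),
\]
where $I,I'\neq\{0\}$ are states of the respective clocks and the values are computed under $P$ or under $\hP$. Then
\[
|(\hP-P)F(s,a)|\le C\sqrt{\frac{K\Lambda}{n}}\,\sd(F)+C\frac{K\Lambda}{n}\big(\|F\|_\infty+1\big),
\]
where $\sd(F)$ is the smaller of the standard deviations under $P(\cdot|s,a)$ and $\hP(\cdot|s,a)$.
\end{lemma}

\begin{proof}
Fix $(s,a)$ and $K$, and discard the phase $\{0\}$. By \eqref{eq:tail}, all remaining weights, values and action values lie in $[0,\tau(1)]\subseteq[0,\sqrt n]$.

Given numbers $w_I,q_I\in[0,\sqrt n]$, consider the clocked MDP with kernel $\hP$ and weights $w_I$, modified so that playing $a$ at $s$ in phase $I$ ends the process with payoff $q_I$. This MDP does not involve the samples at $(s,a)$. Suppose $w_I=d_I$ and $q_I$ is the empirical optimal action value at $(I,s,a)$. Then the empirical $U^K$ solves the modified Bellman equation, so it is the modified optimal value.

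Changing $(w,q)$ to $(w',q')$ changes that value by at most $n\|w-w'\|_\infty+\|q-q'\|_\infty$. Restrict the parameters to a grid of spacing $n^{-3}$, and collect the resulting value functions of all phases. Add the zero function and the value functions under $P$ with grid weights. The resulting set $\cG_K$ is independent of the samples at $(s,a)$, and $\ln|\cG_K|\le CKL^2$. Every true or empirical $U^K(I,\cdot)$ is within $2n^{-2}$ of a member of $\cG_K$. Put $\cG_{1/2}=\{0\}$.

For a fixed $F$, Bernstein's inequality and its empirical version \cite[Theorem~1]{ams} give
\[
|(\hP-P)F(s,a)|\le\sqrt{2x/n}\,\sd(F)+6x\|F\|_\infty/n
\]
with probability at least $1-5e^{-x}$. Condition on the samples at the other pairs, take $x=CK\Lambda$, and apply this to all differences of a member of $\cG_K$ and a member of $\cG_{K/2}$. Then take a union bound over $K$ and $(s,a)$. Passing from the grid to the exact functions adds at most $CK\Lambda/n$.
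\end{proof}

Fix a dataset for which Lemma~\ref{lem:conc} holds. Let $(P_1,P_2)$ be either $(P,\hP)$ or $(\hP,P)$. For the rest of this section, all values $U^K$ and $V_t^*$ are computed under $P_1$, and $\pi$ is the optimal clocked policy under $P_1$. Run $\pi$ with transitions drawn from $P_2$, and set
\[
e_u=(P_1-P_2)U(I_{u+1},\cdot)(s_u,a_u).
\]

\begin{lemma}\label{lem:block}
From any state and any phase of epoch $H$, we have $\E\sum_{u<H}|e_u|\le CL^2\Lambda$.
\end{lemma}

\begin{proof}
Let $c\ge H$ be the first point of the starting phase, and let $K_*=n/H$. The clocks $\cC_{K_*}$ and $\cC$ agree on $[H,n)$, so we set $I^{K_*}_u=I_u$. For $K=\frac12,1,2,\dots,K_*/2$, run an independent auxiliary clock $I_u^K$ of type $\cC_K$. For $K\ge1$ it starts in the phase containing $c$. Let $\cF_u$ be generated by all clocks and states up to step $u$. Define
\[
M_K=\sqrt{K_*/K}\ge1,\qquad
e_u^K=(P_1-P_2)U^K(I^K_{u+1},\cdot)(s_u,a_u),\qquad
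\cE=\max_K\Big\|\sum_{u<H}|e_u^K|\Big\|_2 .
\]
Since $e_u=e_u^{K_*}$, it suffices to bound $\cE$, which is finite.

\emph{Step 1: total variance.} Let $\Delta_K$ be the variable of Lemma~\ref{lem:clock} for clock $K$. Then $\|\Delta_K\|_2\le6M_K$. For $K=1/2$ this follows from $\Delta_{1/2}=\tau(c)$ and \eqref{eq:tail}, and part (b) of that lemma follows from \eqref{eq:lip}. Put
\[
m_u^K=\E[\Delta_K+\Delta_{K_*}\mid\cF_u],\qquad
Y^K_u=U^K(I_u^K,\cdot)-U(I_u,\cdot).
\]
The martingale $m^K$ depends only on the clocks. Doob's inequality gives $\|\max_um_u^K\|_2\le24M_K$, and Lemma~\ref{lem:clock}(b) gives $\|Y_u^K\|_\infty\le m_u^K$.

By \eqref{eq:bellman},
\[
\E\big[U^K(I^K_{u+1},s_{u+1})\mid\cF_u\big]\le U^K(I_u^K,s_u)-d_{I_u^K}\,r(s_u,a_u)-\E[e_u^K\mid\cF_u],
\]
with equality for $K=K_*$ because $\pi$ is greedy for $U$. Hence $Z_u=m_u^K-Y_u^K(s_u)$ lies in $[0,2m_u^K]$ and satisfies
\[
\E[Z_{u+1}-Z_u\mid\cF_u]\ge-\E[b_u\mid\cF_u],\qquad
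b_u=|d_{I_u^K}-d_{I_u}|+|e_u^K|+|e_u| .
\]
Note that $\|\sum_{u<H}b_u\|_2\le12M_K+2\cE$. Sum the identity $Z_{u+1}^2-Z_u^2=(Z_{u+1}-Z_u)^2+2Z_u(Z_{u+1}-Z_u)$ and use Cauchy--Schwarz:
\[
\E\sum_{u<H}(Z_{u+1}-Z_u)^2\le\E Z_H^2+2\,\E\sum_{u<H}Z_ub_u\le CM_K(M_K+\cE).
\]
Given $\cF_u$ and all clocks at step $u+1$, the only randomness left in $Z_{u+1}$ is $s_{u+1}$. Writing $\Var_u$ for the variance under $P_2(\cdot|s_u,a_u)$, we obtain
\begin{equation}\label{eq:totalvar}
\E\sum_{u<H}\Var_u(Y^K_{u+1})\le CM_K(M_K+\cE).
\end{equation}

\emph{Step 2: chaining.} For $K\ge1$ let $F_u^K=Y^K_{u+1}-Y^{K/2}_{u+1}$. This function has the form required by Lemma~\ref{lem:conc}, and
\[
U^{K'}(I^{K'}_{u+1},\cdot)=\sum_{1\le K\le K'}F_u^K .
\]
Since $KH/n=M_K^{-2}$, that lemma and Cauchy--Schwarz give, for every $K'$,
\[
\sum_{u<H}|e_u^{K'}|\le C\sum_{1\le K\le K_*}\bigg[\frac{\sqrt\Lambda}{M_K}\Big(\sum_{u<H}\Var_u(F_u^K)\Big)^{1/2}+\frac{\Lambda}{M_K^2}\Big(1+\max_{u<H}\|F_u^K\|_\infty\Big)\bigg].
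\]
There are at most $L$ levels. Take $\|\cdot\|_2$, and use \eqref{eq:totalvar} and Doob's bound at levels $K$ and $K/2$. As $M_K\ge1$, the result is $\cE\le CL\big(\sqrt{\Lambda(1+\cE)}+\Lambda\big)$. Therefore $\cE\le CL^2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eval}]
Telescoping \eqref{eq:bellman} along the trajectory from $(\{0\},s)$ gives
\[
J^\pi_{P_1}(s)-J^\pi_{P_2}(s)=\E\sum_{u\ge0}e_u .
\]
For $u=0$ we have $I_1=\{1\}$, which is a phase of every $\cC_K$ with $K\ge1$. Write $U(\{1\},\cdot)=U^n(\{1\},\cdot)$ as the sum of the differences between consecutive levels. By Lemma~\ref{lem:clock} with $c=1$ and by \eqref{eq:tail}, the difference at level $K$ has sup norm at most $C\sqrt{n/K}$. Lemma~\ref{lem:conc} then gives $|e_0|\le CL\Lambda$.

The number $N$ of steps that the clock spends in epoch $H$ has mean $H$. Cover these steps by $\lceil N/H\rceil$ consecutive runs of $H$ steps. Each run begins at a stopping time at which the clock is in epoch $H$, and $\E\lceil N/H\rceil\le2$. By the strong Markov property and Lemma~\ref{lem:block}, the epoch contributes at most $CL^2\Lambda$ to $\E\sum_u|e_u|$. There are fewer than $L$ epochs, and $e_u=0$ once the clock has stopped.
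\end{proof}

\section{Optimal Control}\label{sec:control}

\subsection{Model-Based Solution for All Discount Functions}

\begin{theorem}[One Dataset Suffices]\label{th:all}
Draw $n$ samples at each state-action pair. With probability at least $1-\delta$, simultaneously for every discount function $d$, the policy $\hat\pi_d$ is $\varepsilon_d$-optimal, where
\[
\varepsilon_d=CL^3\big(L^2+\ln(SA/\delta)\big)\sum_{t\ge1}d(t)\min\Big\{1,\sqrt{t/n}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon$ be the bound in Theorem~\ref{th:eval}. Then
\[
J_P^{\hat\pi_d}\ge J_{\hP}^{\hat\pi_d}-\varepsilon\ge J_{\hP}^{\pi^*_d}-\varepsilon\ge J_P^{\pi^*_d}-2\varepsilon .
\]
Now apply Theorem~\ref{th:clock}.
\end{proof}

\begin{remark}
The discount function may be chosen after the data are seen. The same event therefore covers a population of agents of any size. It also covers every plan of an agent who replans with changing preferences, each plan being judged by the self who makes it.
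\end{remark}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{th:lower}
Fix a discount function $d$, $S\ge3$ and $A\ge2$. Consider any algorithm that makes at most $SAn$ adaptive queries in expectation on every MDP. There are an MDP and a state at which, with probability at least $1/4$, the returned policy loses at least $\Psi_d(n)/(80L)$.
\end{theorem}

\begin{proof}
We use a standard two-point argument. By \eqref{eq:tail}, choose $1\le t\le n$ with $\tau(t)\sqrt{t/n}\ge\Psi/(\sqrt2L)$, and put $\beta=\frac1{16}\sqrt{t/n}$.

Take an absorbing goal with reward $1$ and an absorbing trap with reward $0$. The other states have reward $0$. At such a state $s$, action $a$ leads to the goal with probability $x(s,a)/t$, leads to the trap with probability $(1-x(s,a))/t$, and otherwise stays at $s$. In the first MDP, $x(s,a)=\frac14+\beta\mathbf 1\{a=1\}$. In this MDP, some non-absorbing $s$ and some $a\ne1$ are queried at most $SAn/((S-2)(A-1))\le6n$ times in expectation. The second MDP differs only in that $x(s,a)=\frac14+2\beta$ for this pair.

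The time of leaving $s$ does not depend on the actions. So the value of a policy at $s$ is $B\sum_{a'}w_{a'}x(s,a')$, where $w$ is a probability vector determined by the policy alone and
\[
B=\sum_{u\ge0}\tfrac1t\big(1-\tfrac1t\big)^u\tau(u+1)\ge0.6\,\tau(t).
\]
The loss is $B\beta(1-w_1)$ in the first MDP and at least $B\beta w_1$ in the second.

One query at $(s,a)$ has Kullback--Leibler divergence at most $\frac1t\cdot\frac{16}3(2\beta)^2=\frac1{12n}$. By the chain rule and Pinsker's inequality, the two laws of the output are within total variation distance $1/2$. Apply this to the event $\{w_1\le1/2\}$. In one of the two MDPs, with probability at least $1/4$, the loss is at least $B\beta/2\ge\Psi/(80L)$.
\end{proof}

\subsection{Model-Free Algorithm}

Theorem~\ref{th:all} stores the samples. When $d$ is given in advance, each sample can be discarded after one use.

\subsubsection{The Algorithm}
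Algorithm~\ref{alg} is a backward induction with monotone underestimates, as in \cite{sidford,jksw}. It estimates $PV_u$ by a dyadic telescoping sum, in the manner of multilevel Monte Carlo \cite{giles} and tree-based counters \cite{dnpr}.

Within epoch $H$, let $\cK=\{1,2,4,\dots,H\}$, and let $\tilde V_i=V_i$ for $i<2H$ and $\tilde V_i=0$ otherwise. For $u\in[H,2H)$ and $k\in\cK\cup\{2H\}$, let $B^k_u$ be the average of $\tilde V_i$ over $i\in[b,b+k)$, where $b=k\lceil u/k\rceil$. Since $B_u^1=V_u$ and $B_u^{2H}=0$,
\[
V_u=\sum_{k\in\cK}W_u^k,\qquad W_u^k=B^k_u-B_u^{2k}.
\]
The function $W_u^k$ involves only iterates with index at least $u$. It is zero while $b=2H$. As $u$ decreases, it changes only when $k$ divides $u$.

Let $\ell=\lceil2\ln(28SAn/\delta)\rceil$. The estimator $\mathrm{Low}(W,s,a,m)$ draws $13\ell$ groups of $m$ fresh samples at $(s,a)$. It sums $W$ over each group and returns the smallest sum divided by $m+1$.

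\begin{algorithm}[ht]
\caption{Model-Free Control for Arbitrary Discounting}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} discount function $d$; parameters $n,\delta$
\STATE \textbf{Initialize:} $Q_{n-1}=0$, $V_{n-1}=0$
\FOR{$H=n/2,n/4,\dots,1$}
\STATE Set $G^k=0\in\mathbb R^{SA}$ for all $k\in\cK$
\FOR{$u=2H-1,2H-2,\dots,H$}
\STATE For each $k\in\cK$ dividing $u$ and each $(s,a)$: $G^k(s,a)\leftarrow\mathrm{Low}(W_u^k,s,a,kn/H)$
\STATE $g_u\leftarrow\sum_{k\in\cK}G^k$
\STATE $Q_{u-1}\leftarrow\max\{Q_u,\;d(u-1)r+g_u\}$ entrywise
\STATE $V_{u-1}(s)\leftarrow\max_aQ_{u-1}(s,a)$; output a maximizing rule $\pi_{u-1}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Model-Free Control]\label{th:free}
For any discount function $d$, Algorithm~\ref{alg} makes at most $13\ell L^2n$ queries per pair. It keeps $O(SAL)$ numbers in memory and never reads the rules it outputs. With probability at least $1-\delta$, the policy $(\pi_0,\dots,\pi_{n-2})$, continued arbitrarily, is $CL^6\sqrt\ell\,\Psi_d(n)$-optimal.
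\end{theorem}

\subsubsection{Estimation Error}
In epoch $H$, put $\alpha=\sqrt{2\ell H/n}$. For a nonnegative random variable $D$, define
\[
\mathrm{err}_k(D)=\alpha\,\sd(D)/\sqrt k+\alpha^2\,\E D/k .
\]

\begin{lemma}\label{lem:low}
With probability at least $1-\delta$, for all epochs $H$, all $u\in[H,2H)$ and all $(s,a)$,
\[
0\le(PV_u-g_u)(s,a)\le\sum_{k\in\cK}\frac1k\sum_{i=u}^{u+3k-1}\mathrm{err}_k\big(\tilde V_i(s')-\tilde V_{i+k}(s')\big),\qquad s'\sim P(\cdot|s,a).
\]
\end{lemma}

\begin{proof}
The iterates are nonnegative and nonincreasing in their index, so $D_i=\tilde V_i-\tilde V_{i+k}\ge0$. With $b=k\lceil u/k\rceil$,
\[
W_u^k=\frac1{2k}\sum_{i=b}^{b+k-1}D_i\quad\text{if }2k\mid b,\qquad
W_u^k=\frac1k\sum_{i=b}^{b+k-1}D_i+\frac1{2k}\sum_{i=b+k}^{b+2k-1}D_i\quad\text{otherwise.}
\]
Thus $W_u^k\ge0$ and $\mathrm{err}_k(W_u^k)\le\frac1k\sum_{i=u}^{u+3k-1}\mathrm{err}_k(D_i)$.

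Consider one call of $\mathrm{Low}$, conditionally on the past, and let $\mu=PW(s,a)$. The case $\mu=0$ is trivial. Feige's inequality \cite[Theorem~1]{feige} states that a sum of independent nonnegative variables, each of mean at most $1$, is less than its mean plus $1$ with probability at least $1/13$. Applied to $W/\mu$, it shows that the output exceeds $\mu$ with probability at most $(12/13)^{13\ell}\le e^{-\ell}$.

Since $\mu-W\le\mu$, the one-sided Bernstein inequality shows that a group mean is at least $\mu-\sqrt{2\ell/m}\,\sd(W)-2\ell\mu/(3m)$, except with probability $e^{-\ell}$. If this holds for all groups, the output is at least
\[
\mu-\sqrt{2\ell/m}\,\sd(W)-2\ell\mu/m=\mu-\mathrm{err}_k(W).
\]
There are at most $2SAn$ calls, and $2SAn(13\ell+1)e^{-\ell}\le\delta$.
\end{proof}

\subsubsection{A Concave Potential}
The errors in Lemma~\ref{lem:low} involve the variances of the noisy iterates themselves. We do not bound these variances directly. We build a concave function of the path $(V_t(s),V_{t+1}(s),\dots)$ whose gain in Jensen's inequality pays for them.

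\begin{lemma}\label{lem:pot}
Fix an epoch $H$ and $R>0$. Suppose $\eta=1000L^4\alpha\le1$, and let $w=\lceil\eta H\rceil$. There is a coordinatewise nondecreasing $\Theta:\mathbb R^H\to\mathbb R$, with $0\le\Theta(x)\le\eta L\|x\|_\infty$ for $x\ge0$, such that
\[
\Phi(x)=\frac1w\sum_{v=0}^{w-1}x_v+\Theta(x)
\]
has the following property. Let $R\ge X_0\ge\dots\ge X_{H-1}\ge0$ be random, and put $X_u=0$ for $u\ge H$. Suppose $X_0-X_u\le\rho u+\zeta$ for all $u\ge0$, with constants $\rho\ge R/H$ and $\zeta\ge0$. Put $D_u^k=X_u-X_{u+k}$ and
\[
\xi_v=\sum_{k\in\cK}\frac1k\sum_{u=v}^{v+3k-1}\mathrm{err}_k(D_u^k).
\]
Then $\Phi(\E X-\xi)\ge\E\Phi(X)-\eta\rho/4-\zeta/(4LH)$.
\end{lemma}

\begin{proof}
Unless stated otherwise, $u,v$ range over $\{0,\dots,H-1\}$ and $k,j$ range over $\cK$. Coordinates with index at least $H$ are zero. Let $f=\E X$ and $\nu_v=1/(w+v)$. Then $|\cK|\le L$, $\sum_v\nu_v\le L$ and $\nu_v\ge1/(2H)$.

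\emph{Step 1: construction.} Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=\ln\big(1+\frac HR\min\{y_+,R\}\big)$, so that $0\le\varphi'\le L$. With $\theta=\eta/L^2$, let
\[
\Theta(x)=\theta\sum_{k,v}\nu_v\big[Lx_v-\varphi(x_v-x_{v+k})\big].
\]
Each bracket is nondecreasing in $x$, and $\varphi\ge0$. This gives the stated bounds on $\Theta$. Also $\partial_v\Theta\le2\theta L^2/w\le4\nu_v$, so $0\le\partial_v\Phi\le6\nu_v$.

Let $\Br(y,z)=\varphi(y)-\varphi(z)-\varphi'(z)(y-z)$. For $y,z\in[0,R]$, Taylor's theorem gives
\begin{equation}\label{eq:breg}
\Br(y,z)\ge\frac{(y-z)^2}{2(\max\{y,z\}+R/H)}.
\end{equation}
Put $\Gamma=\sum_{k,v}\nu_v\,\E\Br(D_v^k,\E D_v^k)$. Then $\Phi(f)=\E\Phi(X)+\theta\Gamma$, and hence
\begin{equation}\label{eq:jensen}
\Phi(f-\xi)\ge\E\Phi(X)+\theta\Gamma-6\sum_v\nu_v\xi_v .
\end{equation}
We have $\frac1k\sum_{u-3k<v\le u}\nu_v\le6L\nu_u$. Indeed, if $6k\le w+u$, each term is at most $2\nu_u$. Otherwise $1/k<6\nu_u$. Exchanging sums therefore gives
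\begin{equation}\label{eq:swap}
\sum_v\nu_v\xi_v\le6L\sum_{k,u}\nu_u\,\mathrm{err}_k(D_u^k).
\end{equation}

\emph{Step 2: local slopes.} Define
\[
\lambda_u=\rho+\frac{\zeta}{u+1}+\sum_k\frac{f_{(u-k)_+}-f_{u+k}}{k}.
\]
Monotonicity of $f$ and the hypothesis on $X$ give
\begin{equation}\label{eq:slope}
\E D_v^k\le k\lambda_u\ \text{ whenever }v\le u\le v+k,\qquad D_u^k\le(u+k)\lambda_u .
\end{equation}
In $\sum_{u<N}(f_{(u-k)_+}-f_{u+k})$, each decrement $f_i-f_{i+1}$ appears at most $\min\{2k,N\}$ times, and only for $i<N+k$. So this sum is at most
\[
\min\{2k,N\}\big(\rho(N+k)+\zeta\big)\le k(3\rho N+2\zeta).
\]
Since $\nu$ is decreasing, summation by parts yields
\begin{equation}\label{eq:sumslope}
\sum_u\nu_u\lambda_u\le L\rho+L\zeta/w+L(3L\rho+2\zeta/w)\le4L(L\rho+\zeta/w).
\end{equation}

\emph{Step 3: charging the variances to $\Gamma$.} We claim that, for each $k$,
\begin{equation}\label{eq:charge}
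\sum_u\nu_u\frac{\Var(D_u^k)}{k\lambda_u}\le48\,\Gamma .
\end{equation}
Fix a realization of $X$, and let $T_u=(D_u^k-\E D_u^k)^2/(k\lambda_u)$. If $D_u^k\le8k\lambda_u$, then \eqref{eq:breg}, \eqref{eq:slope} and $R/H\le\lambda_u$ give $T_u\le18\Br(D_u^k,\E D_u^k)$.

If $D_u^k>8k\lambda_u$, choose the power of two $j$ with $D_u^k/(4\lambda_u)<j\le D_u^k/(2\lambda_u)$. Then $j\ge4k$, and $2j\le u+k$ by \eqref{eq:slope}. Hence $j\le u$ and $j\in\cK$. There are at least $3j/4$ indices $v$ with $u+k-j\le v\le u$, and all are nonnegative. For each of them, $D_v^j\ge D_u^k\ge2j\lambda_u$. Thus $D_v^j\ge2\E D_v^j$ and $D_v^j\ge8R/H$, so \eqref{eq:breg} gives
\[
D_v^j\le9\Br(D_v^j,\E D_v^j).
\]
Moreover, $T_u\le(D_u^k)^2/(k\lambda_u)\le4jD_u^k/k$ and $\nu_u\le\nu_v$. So $\nu_uT_u$ is covered by charging $\frac{16}3\nu_vD_u^k/k$ to each of these pairs $(j,v)$.

A pair $(j,v)$ is charged only by indices $u$ with $v\le u\le v+j-k$. Over these indices, $D_u^k/k$ sums to at most $D_v^j$. The total charge to $(j,v)$ is therefore at most $48\nu_v\Br(D_v^j,\E D_v^j)$. The first case uses level $k$, and the second uses only levels $j>k$. Adding them and taking expectations proves \eqref{eq:charge}.

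\emph{Step 4: conclusion.} Let $\beta=\theta/(1728L^2)$. The inequality of arithmetic and geometric means, together with \eqref{eq:slope}, gives
\[
\mathrm{err}_k(D_u^k)\le\beta\frac{\Var(D_u^k)}{k\lambda_u}+\frac{\alpha^2}{\beta}\lambda_u .
\]
By \eqref{eq:swap}, \eqref{eq:sumslope} and \eqref{eq:charge},
\[
6\sum_v\nu_v\xi_v\le36L^2\Big[48\beta\Gamma+\frac{4L\alpha^2}{\beta}\Big(L\rho+\frac\zeta w\Big)\Big]\le\theta\Gamma+\frac{\eta}{4L}\Big(L\rho+\frac\zeta w\Big).
\]
The last step uses $144\cdot1728\le10^6/4$. Substitute this into \eqref{eq:jensen} and use $\eta/w\le1/H$.
\end{proof}

\subsubsection{Proof of the Guarantee}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Each pair $(H,k)$ uses $13\ell n$ queries per state-action pair. Besides the current $Q$ and $V$, the algorithm needs one table $G^k$, one running block sum and one completed block average per level. This proves the resource bounds.

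Work on the event of Lemma~\ref{lem:low}. Set $d$ to zero on $[n-1,\infty)$. This does not affect the algorithm and costs at most $\tau(n-1)\le\sqrt2\,\Psi$. Since $g_u\le PV_u$ and both $d(t)$ and $V_t$ are nonincreasing in $t$, backward induction gives $Q_t\le d(t)r+PV_{t+1}$ for $t\le n-2$. Hence $V_t\le V_t^*$, and the output policy has value at least $V_0$.

Let $\varepsilon_t=\|V_t^*-V_t\|_\infty$ and $\zeta=\max_t\varepsilon_t$. In epoch $H$, put $R=\tau(\lceil H/2\rceil)$ and $\eta=1000L^4\alpha$. We claim that
\begin{equation}\label{eq:epoch}
\varepsilon_{t_0}\le\varepsilon_{2H-1}+4L\eta R+\zeta/(4L)\qquad\text{for }H-1\le t_0\le2H-1 .
\end{equation}
By \eqref{eq:tail}, $\eta R\le2000L^4\sqrt\ell\,\Psi$. Since $\varepsilon_{n-1}=0$, summing \eqref{eq:epoch} over the epochs gives $\zeta\le CL^6\sqrt\ell\,\Psi+\zeta/4$, which proves the theorem.

It remains to prove \eqref{eq:epoch}. For $H=1$, the single estimate of $PV_1$ is nonnegative and has error at most $\min\{1,\alpha+\alpha^2\}R\le2\alpha R$, which suffices. Let $H\ge2$. Then $\tau(H-1)\le R$ and $Hd(H-1)\le2R$. The first inequality gives \eqref{eq:epoch} when $R=0$ or $\eta>1$. Otherwise take $w$ and $\Phi$ from Lemma~\ref{lem:pot}, and put $t_1=2H-w$. As $(w-1)d(H-1)\le2\eta R$, \eqref{eq:lip} gives
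\begin{equation}\label{eq:end}
V_{2H-1}\ge V_{t_1}^*-2\eta R-\varepsilon_{2H-1}.
\end{equation}
By monotonicity this settles $t_0\ge t_1$, so assume $t_0<t_1$.

Define $x_t(s)=(\tilde V_{t+v}(s))_{0\le v<H}$. Fix $t\in[t_0,t_1)$ and any pair $(s,a)$, and let $X=x_{t+1}(s')$ with $s'\sim P(\cdot|s,a)$. This $X$ satisfies the hypotheses of Lemma~\ref{lem:pot} with
\[
\rho_t=\frac{2R}{2H-1-t}\ge\frac{2R}{H}\ge d(H-1).
\]
Indeed, for $u<2H-1-t$, \eqref{eq:lip} gives $X_0-X_u\le u\,d(H)+\zeta$. For larger $u$ we have $X_0-X_u\le R\le\rho_tu$.

Each iterate is a maximum over actions, so we may bound all coordinates of $x_t(s)$ from below using the \emph{same} action $a$. By Lemma~\ref{lem:low},
\[
x_t(s)_v\ge d(t+v)\,r(s,a)\,\mathbf 1\{t+v\le2H-2\}+\E X_v-\xi_v .
\]
For $t+v>2H-2$ this holds because $X_v=0$. The indicator equals $1$ for all $v<w$, and $\Theta$ is nondecreasing. Lemma~\ref{lem:pot} therefore gives
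\[
\Phi(x_t(s))\ge d(t+w-1)\,r(s,a)+\E\Phi(x_{t+1}(s'))-\frac{\eta\rho_t}4-\frac{\zeta}{4LH}.
\]
Sum this inequality from $t_0$ to $t_1-1$ along an optimal policy, using the following facts:
\begin{itemize}
\item $\Phi(x_{t_0}(s))\le V_{t_0}(s)+\eta LR$ and $\Phi(x_{t_1}(s))\ge V_{2H-1}(s)$ for every $s$;
\item $\sum_t\rho_t\le2RL$, and there are at most $H$ steps;
\item $\sum_t\big(d(t)-d(t+w-1)\big)\le(w-1)d(H-1)\le2\eta R$.
\end{itemize}
Together with \eqref{eq:end}, they yield
\[
V_{t_0}\ge V^*_{t_0}-\varepsilon_{2H-1}-\big(\tfrac32L+4\big)\eta R-\zeta/(4L).
\]
Since $L\ge2$, this implies \eqref{eq:epoch}.
\end{proof}

\section{Examples}\label{sec:examples}

The rates below are minimax up to logarithmic factors. They are attained together by the dataset of Theorem~\ref{th:all}, and one at a time by Algorithm~\ref{alg}.

\subsection{Quasi-Hyperbolic Discounting}
For $n\ge1/(1-\gamma)$, we have $\Psi_d(n)\asymp\sigma\gamma(1-\gamma)^{-3/2}n^{-1/2}$. The control problem of \cite{eshwar} therefore has sample complexity
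\[
\tilde\Theta\Big(\frac{SA\,\sigma^2\gamma^2}{(1-\gamma)^3\varepsilon^2}\Big)
\]
for small $\varepsilon$. Present bias reduces the number of samples by the factor $\sigma^2$ and leaves the exponents unchanged.

\subsection{Hyperbolic Discounting}
Let $d(t)=(1+\kappa t)^{-p}$ with $\kappa\in(0,1]$ and fixed $p>1$. For $n\ge2/\kappa$, comparison with an integral gives
\[
\Psi_d(n)\asymp\frac1\kappa\cdot
\begin{cases}
(\kappa n)^{-1/2},&p>3/2,\\
(\kappa n)^{-1/2}\ln(\kappa n),&p=3/2,\\
(\kappa n)^{1-p},&1<p<3/2,
\end{cases}
\]
with constants depending on $p$. For small $\kappa\varepsilon$, the sample complexity is thus
\[
\tilde\Theta\Big(\frac{SA}{\kappa}\,(\kappa\varepsilon)^{-\max\{2,\;1/(p-1)\}}\Big).
\]
For $p>3/2$, the loss is dominated by the first $O(1/\kappa)$ steps. For $p<3/2$, it is dominated by transitions of probability about $1/n$, which the data may miss altogether. No fixed QH model has this second regime.

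\section{Conclusion}\label{sec:conclusion}
Up to logarithmic factors, the statistical cost of precommitted control is the linear functional $\Psi_d(n)$ of the discount function. One dataset attains it for all time preferences at once, and a model-free algorithm attains it for any given one. These two guarantees come from different algorithms, and we leave open whether a summary of size $\tilde O(SA)$ can serve every $d$. Other open directions are the exact logarithmic factors, learning from a single trajectory, and the corresponding rates for sophisticated agents.

\end{document}
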